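# The Exact Cost of Variable Selection in Ultrahigh-dimensional Sparse Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much computation consistent variable selection requires when the number of regressors is $p=e^{bn}$. The design is Gaussian, and the true model has a fixed number $k$ of equally strong regressors. For every $b$ below the statistical limit we give an explicit exponent $\tau$, and an algorithm that finds the true model at cost $e^{n(\tau+\epsilon)}$. We prove, without any hardness conjecture, that $\tau$ is optimal in a broad class of procedures. The class contains iterative screening, stepwise and stochastic searches, and all Boolean circuits of depth $o(n/\log n)$. A procedure in it that spends less, and keeps exponentially fewer covariates than marginal screening, misses every active covariate. Nearly linear cost is attainable strictly beyond the point where marginal screening and swap search fail. Ignorance of the error variance does not change $\tau$. For growing $k=p^{o(1)}$, we prove that the conjectured sample size $2(k+\sigma^2/\beta^2)\log p$ is the sharp threshold for polynomial cost in this class.

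**Keywords:** Model selection consistency, Screening consistency, Computational lower bounds, Hypercontractivity.

## 1 Introduction

In genetic association studies and similar problems, a few relevant covariates must be found among a number of candidates that dwarfs the sample size. Comparing all small models is then too expensive, so most methods first screen the covariates. It is natural to ask how much statistical power such a shortcut must give up.

Mukhopadhyay and Dutta (2016) consider the extreme case in which $\log p$ is proportional to $n$ and the true model has fixed size $k$. Their Bayesian method keeps $d$ covariates, and repeatedly swaps one of them for the covariate that maximizes the marginal likelihood. Its cost is linear in $p$. They show, under assumptions on the design, that supermodels of the true model have the largest marginal likelihoods, but they do not show that the swaps reach one. Two questions remain. How large can $b=\lim n^{-1}\log p$ be if the cost is to stay linear? What does selection cost beyond that point?

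Without regard to cost, the largest possible $b$ was found by Jin et al. (2011). For standard Gaussian designs and equal coefficients, fast methods need far more data than this limit suggests. Marginal screening and the LASSO require about $2k\log p$ observations or more (Fan and Lv (2008), Fletcher et al. (2009), Wainwright (2009)). The polynomial-time guarantee of Yang et al. (2016) for Bayesian sampling also needs a sample size of at least this order.

The threshold $2k\log p$ is widely believed to be a computational barrier for very sparse models. Gamarnik and Zadik (2022) support this by the geometry of the least squares criterion, and Bandeira et al. (2022) by a low-degree analysis of the testing problem. Hardness results such as those of Foster et al. (2015) and Gupte and Vaikuntanathan (2021) concern worst-case designs and rest on complexity conjectures. None of these works determines the cost of selection as a function of the sample size.

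This paper makes three contributions.

1. We give a selection algorithm of cost $p^{\tau/b+\epsilon}$, where $\tau$ is computed by a finite recursion. It works up to the statistical limit.
2. We prove a matching, unconditional lower bound for *shallow* procedures, defined in Section 2.2. These may read the data in any order, evaluate arbitrary functions with infinite precision, and run for exponentially many stages.
3. We deduce that $2(k+\sigma^2/\beta^2)\log p$ is the exact threshold for shallow procedures of polynomial cost when $k$ grows.

The lower bounds are not claimed for all polynomial-time algorithms. The exponent is exact for coefficients of equal magnitude. Under a general minimum signal condition we determine it within a factor of three.

Our lower bound builds on the sensitivity method of Rossman (2008), developed for subgraph problems by Li et al. (2017) and Rossman (2018). Rosenthal (2019) gave hashing circuits that match the subgraph bounds up to an additive constant in the exponent. Related circuit bounds appear in Gamarnik et al. (2023), in Lin (2026), and for planted $k$-SUM in arXiv:2612.39335. That method counts spurious partial solutions. In regression, noise also makes it expensive to *match* two partial solutions, and counting misses this expense. The main new step is to compute it exactly. We use hypercontractivity, as in the near neighbor bounds of Motwani et al. (2007) and Andoni et al. (2016). The algorithm combines list merging (Horowitz and Sahni (1974)) with the bucketing codes of Dubiner (2010) and the product codebooks of Becker et al. (2016).

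Section 2 defines the cost, the exponent and the algorithm. Section 3 states the theorems, and Section 4 evaluates the exponent. The main proofs are in Section 5, and the lemmas are proved in the Supplementary Material that follows it.

## 2 The Cost of a Procedure and the Model Selection Algorithm

### 2.1 Setup

We observe
$$\mathbf y=X\boldsymbol\beta+\mathbf e,\qquad \mathbf e\sim N(\mathbf 0,\sigma^2I_n),$$
where $X$ has columns $\mathbf x_1,\dots,\mathbf x_p$. The true model $\alpha_c$ is the support of $\boldsymbol\beta$. Unless stated otherwise, it has $k$ elements and the active coefficients equal $\pm\beta$. Put $\nu=\sigma^2/\beta^2>0$. When $\beta$ is known, we rescale so that $\beta=1$.

We write $[k]=\{1,\dots,k\}$, $x^+=\max(x,0)$, and $I(\cdot\,;\cdot)$ for mutual information. "W.h.p." means with probability tending to one.

For $0\le t\le k$, define
$$v_t=k-t+\nu,\qquad \Delta_t=tb-\tfrac12\log(v_0/v_t),\qquad \Delta^*=\max_{0\le t\le k}\Delta_t .$$
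Here $v_t$ is the residual variance after fitting $t$ active covariates. About $e^{n\Delta_t}$ sets of $t$ inactive covariates are expected to fit as well. Since $\Delta_t$ is concave in $t$ and $\Delta_0=0$,
$$\Delta_j\ge (j/t)\Delta_t\qquad(0\le j\le t).\tag{2.1}$$
Two values of $b$ are important:
$$b_{\rm scr}=\tfrac12\log(v_0/v_1),\qquad b_{\rm stat}=\tfrac1{2k}\log(1+k/\nu).$$
The second is the statistical limit of Jin et al. (2011), and $b<b_{\rm stat}$ is equivalent to $\Delta_k<0$. The first is the limit of marginal screening, since $\Delta_1=b-b_{\rm scr}$.

### 2.2 Cost Specification

A *network* is a finite directed acyclic graph whose nodes carry real vectors of any length. Each source carries a column of $X$ or a constant. The other nodes are of two kinds.

- An *evaluation node* applies an arbitrary measurable function to at most two parents.
- A *selection node* has any number of parents. It copies the parent with the largest first coordinate, taking the earliest in case of a tie.

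The *size* of a network is its number of nodes and edges. Its *depth* is the length of its longest path.

A *procedure* runs for $N$ stages and keeps a state of $B$ bits between stages. At each stage it chooses a network of depth at most $D$, as an arbitrary function of the stage number, the state, $\mathbf y$ and a random seed. One output node supplies the next state. The last network has instead $d$ output nodes, each naming a covariate to be *retained*. The *cost* is the largest total size of the networks in a run. We call the procedure *shallow* if
$$(D+1)\log(B+\log p)=o(\log p).$$
When $\log p\sim bn$, this allows $B=n^{O(1)}$ and $D=o(n/\log n)$. Memory within a stage is unrestricted.

One swap of Mukhopadhyay and Dutta (2016), with $d\le n$, is a stage of size $O(p)$ and depth $O(\log n)$ whose state is the current model. The same holds for a step of forward regression. A stage can also draw an informed MCMC move by selecting among randomly perturbed scores, or scan $p$ proposals for the first accepted one. Every AND/OR/NOT circuit of unbounded fan-in and depth $o(\log p/\log\log p)$, applied to any columnwise encoding of $X$, is a shallow procedure with one stage.

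The class does not provide exact sums over all $p$ columns, or long computations on a large state. Some limit on depth is unavoidable, because evaluation nodes can gather all of $X$ in depth $\lceil\log_2p\rceil$.

### 2.3 The Exponent

Let $Z_1,\dots,Z_k,E$ be independent $N(0,1)$ variables, and let $Y=\sum_jZ_j+\sqrt\nu E$. Take $S_1,S_2\subset[k]$, neither containing the other. Put
$$C=S_1\cap S_2,\qquad t_i=|S_i|,\qquad c=|C|,\qquad l_i=t_i-c.$$
We call $(t_1,t_2,c)$ a *merge* of size $t_1+t_2-c$.

Regress the two sums $\sum_{j\in S_i\setminus C}Z_j$ on $(Y,Z_C)$. The residuals have variances $l_iv_{t_i}/v_c$ and covariance $-l_1l_2/v_c$. Denote the standardized residuals by $\xi_1$ and $-\xi_2$. Then $\xi=(\xi_1,\xi_2)$ has covariance matrix $\Sigma$ with unit diagonal and correlation
$$\rho=\{l_1l_2/(v_{t_1}v_{t_2})\}^{1/2}\in(0,1).$$
Set $a_i=(\Delta_{t_i}-\Delta_c)^+$ and $h_i=(1-e^{-2a_i})^{1/2}$, labelled so that $a_1\ge a_2$. Define
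$$R=\begin{cases}a_1&\text{(i) if }h_2\le\rho h_1,\\[2pt] a_1+a_2+\frac12\log(1-\rho^2)&\text{(ii) if }h_1h_2\ge\rho,\\[2pt] -\frac12\log\Big(1-\dfrac{h_1^2+h_2^2-2\rho h_1h_2}{1-\rho^2}\Big)&\text{(iii) otherwise.}\end{cases}$$
This is the rate-distortion function of $\xi$ at distortions $e^{-2a_i}$ (see Lapidoth and Tinguely (2010)). The *price* of the merge is
$$\omega(t_1,t_2,c)=\max_{i=1,2}\{\Delta_{t_i}+R-a_i\}=\begin{cases}\Delta_c+R&\text{if }a_2>0,\\ \max(\Delta_{t_1},\Delta_{t_2})&\text{if }a_2=0.\end{cases}\tag{2.2}$$
Finally, minimizing over merges of size $t$, let
$$\tau_1=b,\qquad \tau_t=\min\,\max\{\tau_{t_1},\tau_{t_2},\omega(t_1,t_2,c)\},\qquad \tau=\tau_k.\tag{2.3}$$

Each merge has an auxiliary variable $U\sim N(\mathbf 0,I_2)$. With $\Gamma$ as in Lemma 5.1, let $\xi$ be the sum of $(\Sigma-\Gamma)^{1/2}U$ and an independent $N(\mathbf 0,\Gamma)$ vector. Given $\xi$, let $U$ be independent of $(Y,Z_1,\dots,Z_k)$. The joint law of $(Y,Z_1,\dots,Z_k,U)$ is then Gaussian and nonsingular.

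The vector $(Y,Z_{S_i})$ is equivalent to $\xi_i$ together with $(Y,Z_C)$ and the deviations of the $Z_j$, $j\in S_i\setminus C$, from their average. The last two are independent of $(\xi,U)$. Hence
$$I(U;Y,Z_C)=0,\qquad a_i\le I(U;Y,Z_{S_i})\le I(U;Y,Z_{S_1\cup S_2})=R.\tag{2.4}$$
In particular, $\omega\ge\max_i\Delta_{t_i}$.

### 2.4 Model Selection Algorithm

Fix a small $\eta>0$ and a large integer $H$. Split the observations into $H$ blocks of length $m=\lfloor n/H\rfloor$, ignoring the remainder. A collection of vectors is *typical* for a Gaussian vector if, in each block, its matrix of empirical second moments is entrywise within $n^{-1/3}$ of the covariance matrix.

A *signed set* $A$ is a set of covariates with a sign attached to each, and $\mathbf x_A$ denotes its signed columns. It is *true* if its covariates are active and correctly signed. Let $\mathcal T_t$ consist of the signed sets $A$ of size $t$ for which $(\mathbf y,\mathbf x_A)$ is typical for $(Y,Z_1,\dots,Z_t)$. Let $t^\dagger$ be the least $t$ with $\tau_t\le\tau$ and $\Delta_t<0$.

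**The Merging Algorithm.** It builds lists $\mathcal L_t\subset\mathcal T_t$, and aborts if a list has more than $e^{n(\Delta_t^++\eta)}$ members.

1. *Initialization.* Compute $\mathcal L_1=\mathcal T_1$.
2. *Filing.* For a merge $(t_1,t_2,c)$, draw in each block $\lceil e^{m(R+\eta)}\rceil$ independent samples of $U$ of length $m$. A *codeword* $\mathbf u$ is a choice of one sample from each block. For $A\in\mathcal L_{t_i}$ and $A_0\subset A$ of size $c$, file $A$ on side $i$ under the *key* $(A_0,\mathbf u)$ whenever $(\mathbf y,\mathbf x_{A_0},\mathbf x_{A\setminus A_0},\mathbf u)$ is typical for $(Y,Z_C,Z_{S_i\setminus C},U)$. Skip the pair $(A,A_0)$ if more than $e^{n(R-a_i+2\eta)}$ codewords qualify.
3. *Matching.* Discard keys with more than $e^{n\eta}$ sets on either side. Under each remaining key, form all unions of a set from side 1 and a set from side 2. Those lying in $\mathcal T_t$, where $t=t_1+t_2-c$, make up $\mathcal L_t$.
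4. *Selection.* Apply steps 2 and 3 along the optimal merges in (2.3) that lead to $t^\dagger$. Select the covariates appearing in $\mathcal L_{t^\dagger}$.

**Remark 2.1.** Step 1 is marginal screening. The later steps use the fact that the fitted values of two parts of the true model are negatively correlated given $\mathbf y$. The keys bring such parts together without comparing all pairs.

## 3 Optimality of the Proposed Algorithm

### 3.1 Results for Known Error Variance

Here $k$, $\beta$ and $\sigma^2$ are known. We assume the following.

- (A1) The entries of $X$ are independent $N(0,1)$ variables, independent of $\mathbf e$.
- (A2) The active coefficients have magnitude $\beta$ and arbitrary fixed signs. They occupy $k$ distinct, uniformly random positions, independently of $(X,\mathbf e)$.
- (A3) The numbers $k\ge2$ and $\nu$ are fixed, and $n^{-1}\log p\to b\in(0,b_{\rm stat})$.

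Assumptions (A1) and (A2) describe Case 1 in the simulations of Mukhopadhyay and Dutta (2016). Their theorems impose an eigenvalue condition that excludes this design, so our results do not conflict with theirs.

#### 3.1.1 Consistency of the Algorithm

**Theorem 3.1.** *Assume (A1)–(A3), and let $\epsilon>0$. For suitable $\eta$ and $H$, the merging algorithm selects $\alpha_c$ w.h.p. using at most $e^{n(\tau+\epsilon)}$ arithmetic operations. It has a version with the same guarantee that is a one-stage procedure of bounded depth and cost at most $e^{n(\tau+\epsilon)}$.*

#### 3.1.2 The Matching Lower Bound

**Theorem 3.2.** *Assume (A1)–(A3) with $b>b_{\rm scr}$, and let $\epsilon>0$.*

*(a) Every shallow procedure with cost at most $e^{n(\tau-\epsilon)}$ and $N+d\le e^{n(\Delta_1-\epsilon)}$ retains no active covariate, w.h.p.*

*(b) The swap search with $d\le n$, started from a model chosen without looking at $X$, visits no active covariate in its first $e^{n(\Delta_1-\epsilon)}$ swaps, w.h.p.*

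**Remark 3.1.** The list $\mathcal L_1$ contains all active covariates and has at most $e^{n\Delta_1+o(n)}$ members, so the bound on $d$ is sharp. Screening is therefore all or nothing. Below the exponent $\tau$, extra computation does not improve the exponent of the number of covariates that must be kept. Above it, exact selection is possible.

For $b\le b_{\rm scr}$ we have $\tau=b$. This is optimal too, since a procedure of cost $o(p)$ w.h.p. reads no active column.

### 3.2 Results for Unknown Error Variance

Now $k$ and $\nu$ are only known bounds, and we replace (A2) by the following.

- (B1) The true model has between $1$ and $k$ covariates. Their coefficients and $\sigma^2>0$ are unknown, do not depend on $n$, and satisfy $\beta_j^2\ge\sigma^2/\nu$.

We screen first, and then choose the candidate model of highest posterior probability. Under the priors of Mukhopadhyay and Dutta (2016), this probability is proportional to
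$$(p-1)^{-|\alpha|}\,|I+g_nX_\alpha'X_\alpha|^{-1/2}\Big(\min_{\boldsymbol\theta}\big\{\|\mathbf y-X_\alpha\boldsymbol\theta\|^2+\|\boldsymbol\theta\|^2/g_n\big\}\Big)^{-n/2}.\tag{3.1}$$
We take $g_n=e^{\sqrt n}$, which is much smaller than their choice.

**Theorem 3.3.** *Assume (A1), (A3) and (B1), and let $\epsilon>0$. There is a one-stage procedure of bounded depth that selects $\alpha_c$ w.h.p. at cost*

*(a) $e^{n(\tau+\epsilon)}$, if there are $k$ active coefficients of equal magnitude;*

*(b) $e^{n(\Delta^*+b+\epsilon)}\le e^{n(2\tau+b+\epsilon)}$, in general.*

Both classes contain the models of Theorem 3.2. The exponent in (a) is thus optimal. Since $\tau\ge b$, the exponent in (b) is within a factor of three of the optimum.

### 3.3 Results for Growing Sparsity

**Theorem 3.4.** *Assume (A1) and (A2), with $k\to\infty$, $k=p^{o(1)}$ and any sequence $\nu>0$. Let $n^*=2(k+\nu)\log p$ and $\epsilon\in(0,1)$.*

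*(a) If $n\le(1-\epsilon)n^*$, every shallow procedure with cost $p^{O(1)}$ and $N+d\le p^{\epsilon/3}$ retains no active covariate, w.h.p.*

*(b) If $n\ge(1+\epsilon)n^*$, the $k$ largest values of $|\mathbf x_j'\mathbf y|$ identify $\alpha_c$ w.h.p. This is a shallow procedure with $k$ stages and cost $O(kp)$.*

Part (b) is the familiar analysis of marginal regression (compare Fletcher et al. (2009)). It is included to show that the constant in (a) is sharp.

## 4 Evaluation of the Exponent

Let $\gamma=2b(k+\nu)$, which is the limit of $n^*/n$, and let $\Lambda=(k+\nu)(\gamma-1-\log\gamma)/\gamma$. The optimal cost is $p^{\tau/b}$, up to an arbitrarily small power of $p$.

**Corollary 4.1.** *Under (A3), the following hold.*

*(a) If $\gamma\le1+\sqrt{2/(k+\nu)}$, then $\tau=b$. This range extends strictly beyond $b_{\rm scr}$.*

*(b) We have $\tau\ge\Delta^*/2$. If $\gamma>1$, then $(\Lambda-1)/2\le\tau/b\le\Lambda+1$.*

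*(c) We have $\lceil k/2\rceil b-\frac12\log k\le\tau\le\lceil k/2\rceil b$.*

For large $k$, parts (a) and (b) place the end of nearly linear cost at $\gamma=1+\Theta((k+\nu)^{-1/2})$. For fixed $\gamma>1$, the power of $p$ grows in proportion to $k+\nu$. By (c), the statistical limit is reached at nearly linear cost when $k=2$, whatever the noise level.

Table 1 locates the Gaussian experiments with independent covariates in Mukhopadhyay and Dutta (2016), where $\nu=1/4$. Their method was always correct in the two settings with $b<b_{\rm scr}$, and in none of the other three. Bound (5.4) below gives $\tau=b$ in all five. The samples are small, so this is only an illustration.

Table 1: Thresholds and the reported proportion of correct selections

| $n$ | $p$ | $k$ | $b$ | $b_{\rm scr}$ | $b_{\rm stat}$ | Reported |
|---|---|---|---|---|---|---|
| 100 | 500 | 5 | 0.062 | 0.106 | 0.304 | 1.000 |
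| 50 | 100 | 5 | 0.092 | 0.106 | 0.304 | 1.000 |
| 50 | 500 | 5 | 0.124 | 0.106 | 0.304 | 0.870 |
| 100 | 1000 | 10 | 0.069 | 0.051 | 0.186 | 0.915 |
| 100 | 2000 | 10 | 0.076 | 0.051 | 0.186 | 0.580 |

## 5 Appendix

### 5.1 Auxiliary Results

**Lemma 5.1.** *Fix a merge.*

*(a) There is a positive definite $\Gamma$ such that $\Sigma-\Gamma$ is positive semidefinite, $\Gamma_{ii}\le e^{-2a_i}$ and $\frac12\log(|\Sigma|/|\Gamma|)=R$.*

*(b) Let $(\boldsymbol\xi_1,\boldsymbol\xi_2)$ have $n$ independent $N(\mathbf 0,\Sigma)$ rows. Let $G$ be the event that its empirical second moments are entrywise within $n^{-1/3}$ of $\Sigma$. If $f_i:\mathbb R^n\to[0,1]$ satisfy $\mathbb Ef_i(\boldsymbol\xi_i)\le\theta e^{-na_i}$, then, uniformly in $f_1,f_2,\theta$,*
$$\mathbb E\{f_1(\boldsymbol\xi_1)f_2(\boldsymbol\xi_2)1_G\}\le\max(\theta,\theta^2)\,e^{-nR+o(n)}.$$

A *null matrix* is an $n\times p$ matrix of independent $N(0,1)$ entries. A *null pair* $(j,\mathbf z)$ consists of a uniform index in $[p]$ and an independent $N(\mathbf 0,I_n)$ vector.

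Given pairs $w_i=(j_i,\mathbf z_i)$, $i\in S$, and $A\subset S$, let $X[w_A]$ be $X$ with column $j_i$ replaced by $\mathbf z_i$ for $i\in A$. A node $\psi$ is *sensitive* to $w_S$ at $X$ if the $j_i$ are distinct and the map $A\mapsto\psi(X[w_A])$ depends on every $i\in S$. Let $\mu_r(\psi,X)$ be the probability of this for $r$ independent null pairs. The next lemma adapts Rossman's (2008) sensitivity bound to networks.

**Lemma 5.2.** *Fix $r$ and $K$, and let $s\ge\log^2p$ be an integer. Let $\psi$ be a node of a network of size at most $p^K$ and depth at most $D$. For a null matrix $X$, with probability at least $1-p^{O(1)}2^{-s}$,*
$$\mu_r(\psi,X)\le2\,r!\,(2^rs^{9D+1}/p)^r.$$

**Lemma 5.3.** *Let $(V,V')$ be a fixed nonsingular centered Gaussian vector with $I(V;V')=\iota$. Let $\mathbf v'$ be a sample from the law of $V'$.*

*(a) Uniformly in fixed $\mathbf v$, the pair $(\mathbf v,\mathbf v')$ is typical with probability at most $e^{-n\iota+o(n)}$.*

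*(b) Let $\mathbf v$ be an independent sample from the law of $V$. W.h.p., each block of $(\mathbf v,\mathbf v')$ is typical with conditional probability at least $e^{-m\iota+o(n)}$ given $\mathbf v$.*

**Lemma 5.4.** *Let $M=Q^H$, and let $\pi$ be a uniformly random map from keys to $[Q]^H$. Suppose at most $M$ nodes are given, of which at most $M_0$ hold a record with a key and the rest are blank. There is a random network of depth $O(H)$ and size $O(HQM)$, with outputs indexed by $[Q]^H$, with the following property. For any given key that is present, output $\pi(\mathrm{key})$ holds one of the records with that key, except with probability at most $(H+1)M_0/M$.*

**Lemma 5.5.** *Assume (A1), (A3) and (B1), and let $\mathrm{RSS}_\alpha$ be the residual sum of squares of model $\alpha$.*

*(a) Let $|\alpha|\le k$ and $\alpha\not\subset\alpha_c$. Uniformly for $x$ bounded away from zero,*
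$$P(\mathrm{RSS}_\alpha\le x\,\mathrm{RSS}_{\alpha\cap\alpha_c})=O(n^{k/2}x^{n/2}).$$

*(b) W.h.p., $\alpha_c$ is the unique maximizer of (3.1) among models of size at most $k$.*

### 5.2 Main Results

**Proof of Theorem 3.1.**

*Step 1: the lists.* All true sets are typical w.h.p. Consider signed sets of size $t$ with exactly $j<t$ active covariates. Apply Lemma 5.3(a) to the inactive columns, with $\iota=\frac12\log(v_j/v_t)$. The expected number of such sets in $\mathcal T_t$ is at most $e^{n(\Delta_t-\Delta_j)+o(n)}$.

By (2.1), $\Delta_t-\Delta_j\le(1-j/t)\Delta_t$. So w.h.p. $|\mathcal T_t|\le e^{n\Delta_t^++o(n)}$ for all $t$, and $\mathcal T_{t^\dagger}$ involves only active covariates. It remains to show that the merges lose no true set.

*Step 2: one merge.* Suppose both input lists contain all true sets of their sizes. Write a true set of size $t$ as $A_1\cup A_2$, with $|A_i|=t_i$ and $A_0=A_1\cap A_2$ of size $c$.

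By (2.4) and Lemma 5.3(b), w.h.p. some codeword $\mathbf u$ is jointly typical with $(\mathbf y,\mathbf x_{A_1\cup A_2})$. Take the first such codeword, which is independent of the inactive columns. By (2.4) and Lemma 5.3(a), the expected number of codewords qualifying for $(A_i,A_0)$ is at most $e^{n(R+\eta-a_i)+o(n)}$. So w.h.p. neither pair is skipped, and both $A_i$ are filed under $(A_0,\mathbf u)$.

We now count the other sets that could be filed on side $i$ under this key. Relabel $S_i\setminus C$ as $\{1,\dots,l\}$, and put $\iota_0=0$ and
$$\iota_j=I(Z_1,\dots,Z_j;\;Y,U,Z_C,Z_{j+1},\dots,Z_l).$$
By the chain rule and exchangeability,
$$\iota_j-\iota_{j-1}=I(Z_1;Y,U,Z_C,Z_{j+1},\dots,Z_l),$$
which is nonincreasing in $j$. By (2.4), $\iota_l\ge\frac12\log(v_c/v_{t_i})+a_i\ge lb$. Hence $\iota_j\ge jb$ for all $j$.

There are $O(p^j)$ signed sets of size $t_i$ that contain $A_0$ and have $j$ inactive covariates. By Lemma 5.3(a), each qualifies for the key with probability at most $e^{-njb+o(n)}$. Thus w.h.p. at most $e^{n\eta}$ sets qualify on each side. The key is then kept, and $A_1\cup A_2\in\mathcal L_t$. There are boundedly many true sets and merges, so the algorithm is consistent.

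*Step 3: the number of operations.* By the minimality of $t^\dagger$, every input list of a merge has $\Delta_{t_i}\ge0$. By (2.2), side $i$ creates
$$O\big(e^{n(\Delta_{t_i}+R-a_i+3\eta)}\big)=O\big(e^{n(\tau+3\eta)}\big)$$
records. The codewords qualifying for a pair form a product over blocks, so they are counted and listed by scanning each block's samples once. For large $H$ there are fewer than $e^{n\eta}$ samples in all. After sorting by key, each record enters at most $e^{n\eta}$ unions. The total is at most $e^{n(\tau+5\eta)}$ operations.

*Step 4: the network.* Store $\mathcal L_t$ in $\lceil e^{n(\Delta_t^++\eta)}\rceil$ nodes, each blank or holding a signed set and its columns. Give every signed set $A$ an independent uniform color $\chi(A)$ from among $\lceil e^{2n\eta}\rceil$ colors. Copy each record once for every color $\chi'$. Append $(\chi(A),\chi')$ to its key on side 1, and $(\chi',\chi(A))$ on side 2. This takes $M_0=O(e^{n(\tau+5\eta)})$ evaluation nodes. By Step 2, w.h.p. $A_i$ is the only set on side $i$ with the key $(A_0,\mathbf u,\chi(A_1),\chi(A_2))$.

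Apply Lemma 5.4 to both sides with the same $\pi$ and with $Q=\lceil e^{n(\tau+6\eta)/H}\rceil$. At each address, form the union of the two sets and keep it if it lies in $\mathcal T_t$. Apply the lemma again, with each union as its own key. Divide the addresses into $\lceil e^{n(\Delta_t^++\eta)}\rceil$ nearly equal groups, and select a nonblank entry from each group.

A true set is lost in this last selection only if another member of $\mathcal T_t$ is sent to its group. By Step 1 this has probability $o(1)$. The list $\mathcal L_1$ is stored in the same way, and $k$ successive selections read the indices off the final list. The depth is bounded, and the size is at most $e^{n(\tau+7\eta)}$ for large $H$. Take $\eta=\epsilon/7$. ∎

**Proof of Theorem 3.2.** Fix the random seed. The normal law is symmetric, so the signs play no role and we take them positive.

Draw independent null pairs $W_i=(J_i,\mathbf z_i)$, $i\in[k]$. Put $\mathbf y=\sum_i\mathbf z_i+\mathbf e$, and draw an independent null matrix $X^0$. The $J_i$ are distinct w.h.p. Given that they are, $(\mathbf y,X^0[W_{[k]}])$ has the law of the data.

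Call the run of the procedure on $(\mathbf y,X^0)$ the *null run*. It is determined by $\mathcal F=\sigma(\mathbf y,X^0)$, so it retains some $J_i$ with probability at most $kd/p\to0$. We show that w.h.p. the real run has the same output. Sensitivity always refers to $X^0$.

For each selection node, add the nodes that select among its first $2,3,\dots$ parents. These have no greater depth. Every node other than a source is now a function of at most two earlier nodes, and the number of nodes is at most the original size.

*Step 1: one node.* Given $\mathbf y$, let $\mathcal V$ be the set of nodes of all networks, within the cost bound, that the procedure could choose at any stage and in any state. Then $|\mathcal V|\le2^Bp^{O(1)}$. Put $s=B+\lceil\log^2p\rceil$. Shallowness gives $s^{D+k}=p^{o(1)}$.

Let $C\subsetneq S\subset[k]$, and condition on $(\mathbf y,W_C)$. For $\psi\in\mathcal V$, the vector $\tilde\psi(X)=(\psi(X[W_A]))_{A\subset C}$ is a node of a network of size $p^{O(1)}$ and depth at most $D+k$. If $\psi$ is sensitive to $(W_C,w_{S\setminus C})$, then $\tilde\psi$ is sensitive to $w_{S\setminus C}$. Lemma 5.2 and a union bound give an event $\Omega_C$, determined by $(\mathcal F,W_C)$ and holding w.h.p., on which
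$$\mu_r(\tilde\psi,X^0)\le p^{-r+o(1)}\quad\text{for all }\psi\in\mathcal V,\ r\le k.\tag{5.1}$$

Let $\phi_v$ be the $N(\mathbf 0,vI_n)$ density, and let $\mathbf r_A=\mathbf y-\sum_{i\in A}\mathbf z_i$. Given $(\mathcal F,W_C)$, the law of $W_{S\setminus C}$ has density $\phi_{v_{|S|}}(\mathbf r_S)/\phi_{v_{|C|}}(\mathbf r_C)$ relative to independent null pairs.

Let $E(\psi,S)$ be the event that $\psi$ is sensitive to $W_S$ and that $|n^{-1}\|\mathbf r_A\|^2-v_{|A|}|\le n^{-1/3}$ for all $A\subset S$. On this event the density is at most $(v_{|C|}/v_{|S|})^{n/2}e^{o(n)}$. By (5.1), uniformly in $\psi$,
$$P\{E(\psi,S)\mid\mathcal F,W_C\}\le e^{-n(\Delta_{|S|}-\Delta_{|C|})+o(n)}\quad\text{on }\Omega_C.\tag{5.2}$$

*Step 2: two nodes.* Let $S_1,S_2$ form a merge of price $\omega$, with $C=S_1\cap S_2$. Let $\boldsymbol\xi_1,\boldsymbol\xi_2$ be obtained by applying the linear maps that define $\xi_1,\xi_2$ to each observation, and let $G$ be as in Lemma 5.1. For $\psi_1,\psi_2\in\mathcal V$, write $E_i=E(\psi_i,S_i)$. We claim that
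$$P(E_1\cap E_2\cap\Omega_C\cap G\mid\mathcal F)\le e^{-n\omega+o(n)}\quad\text{on }\Omega_\emptyset.\tag{5.3}$$
If $a_2=0$, this follows from (2.2) and from (5.2) with $\emptyset$ in place of $C$.

Suppose $a_2>0$, and condition on $(\mathcal F,W_C)$. The event $E_i$ is determined by $\boldsymbol\xi_i$ and a remainder. The remainder consists of the indices $J_j$ and the deviations of the $\mathbf z_j$ from their average, for $j\in S_i\setminus C$. The two remainders and the pair $(\boldsymbol\xi_1,\boldsymbol\xi_2)$ are mutually independent, and independent of $(\mathcal F,W_C)$. We may therefore apply Lemma 5.1(b) with
$$f_i=P(E_i\mid\mathcal F,W_C,\boldsymbol\xi_i),\qquad\theta=\max_ie^{na_i}P(E_i\mid\mathcal F,W_C).$$
On $\Omega_C$, (5.2) gives $\theta\le e^{o(n)}$. The conditional probability of $E_1\cap E_2\cap G$ is then at most $\theta e^{-nR+o(n)}$. On $\Omega_\emptyset$, (5.2) also gives
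$$\mathbb E(\theta\mid\mathcal F)\le\sum_ie^{n(a_i-\Delta_{t_i})+o(n)}=e^{-n\Delta_c+o(n)}.$$
Since $\omega=\Delta_c+R$, this proves (5.3).

*Step 3: large sensitive sets do not occur.* If $\tau=b$, the null run reads $o(p)$ columns. W.h.p. none has index $J_i$, and the two runs coincide.

So let $\tau>b$, and put $\mathcal G=\{t\in[k]:\tau_t<\tau\}$, which contains $1$. Suppose some node of the null run is sensitive to some $W_S$ with $|S|\in[k]\setminus\mathcal G$. Take the first such node $\psi$. A source is sensitive to at most one pair, so $\psi$ is a function of earlier nodes $\psi_1,\psi_2$.

Let $S_i\subset S$ be the set of elements on which the map $A\mapsto\psi_i(X^0[W_A])$, $A\subset S$, depends. Then $S_1\cup S_2=S$, and $\psi_i$ is sensitive to $W_{S_i}$. By the choice of $\psi$, $|S_i|\in\mathcal G\cup\{0\}$. Neither set equals $S$, so they form a merge. Its price is at least $\tau$, since otherwise (2.3) would give $|S|\in\mathcal G$.

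The boundedly many events $\Omega_C$ and $G$, and the conditions on $\|\mathbf r_A\|$, all hold w.h.p. The null run is $\mathcal F$-measurable and has at most $e^{n(\tau-\epsilon)}$ nodes. By (5.3) and a union bound, w.h.p. no such $\psi$ exists.

*Step 4: the outputs.* We have $\Delta_t\ge\Delta_1$ for all $t\in\mathcal G$. Otherwise concavity gives $\Delta_j<\Delta_{j-1}$ for all $j\ge t$. Then $\omega(j,j,j-1)=\Delta_j<b$ for $t\le j<k$, so $\tau_k\le\tau_t<\tau$, a contradiction.

The null run has at most $N+d$ output nodes. By (5.2), the probability that one of them is sensitive to some $W_S$ with $|S|\in\mathcal G$ is at most
$$(N+d)e^{-n\Delta_1+o(n)}+o(1)\to0.$$
If $A\mapsto\psi(X^0[W_A])$ is not constant, then $\psi$ is sensitive to the nonempty set of pairs on which it depends. So, with Step 3, w.h.p. every output node takes the same value at $X^0$ and at $X^0[W_{[k]}]$. By induction on the stages, the two runs have the same states and the same output. This proves (a).

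For (b), the null run visits $o(p)$ covariates, so w.h.p. it visits no $J_i$. At the first stage where the runs differ, the winner in the real run must then be some $J_i$. That covariate also wins when $W_i$ alone is inserted, so the output node of the stage is sensitive to $W_i$. By (5.2) and a union bound over the stages, this has probability $o(1)$. ∎

**Proof of Theorem 3.3.** By Lemma 5.5(b), it suffices to produce candidate models of size at most $k$ that include $\alpha_c$ w.h.p. One selection node then maximizes (3.1).

(a) For each $(\beta',\sigma')\in\{1/n,2/n,\dots,n\}^2$ with $\sigma'^2\le\nu\beta'^2$, run the procedure of Theorem 3.1 on
$$\mathbf y/\beta'+(\nu-\sigma'^2/\beta'^2)^{1/2}\mathbf e',$$
where $\mathbf e'$ is an independent $N(\mathbf 0,I_n)$ vector. Consider the pair obtained by rounding $\beta$ up and $\sigma$ down. Its response has coefficients within $O(1/n)$ of $\pm1$, and error variance within $O(1/n)$ of $\nu$. The Kullback–Leibler divergence from the model of Theorem 3.1 is $O(1/n)$, so this run returns $\alpha_c$ w.h.p. The cost grows by a factor $O(n^4)$.

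(b) Start from the list $\{\emptyset\}$. For $t=1,\dots,k$, add one covariate in every possible way to each set of the previous list. Keep the resulting set $A$ if
$$\mathrm{RSS}_A\le e^\eta(v_{|F|}/v_0)\,\mathrm{RSS}_{A\setminus F}\quad\text{for all nonempty }F\subset A.$$
Let $A$ consist of the $t$ active covariates with the largest $|\beta_j|$. By (B1), $\mathrm{RSS}_{A\setminus F}/\mathrm{RSS}_A$ converges to a limit of at least $1+|F|/v_t\ge v_0/v_{|F|}$. These nested sets, ending with $\alpha_c$, are therefore kept w.h.p.

For a set containing inactive covariates, take $F$ to be its inactive part. Lemma 5.5(a) shows that the expected number of sets passing the test is at most $e^{n(\Delta^*+\eta/2)+o(n)}$. Store each list in $\lceil e^{n(\Delta^*+\eta)}\rceil$ nodes, as in Step 4 of the proof of Theorem 3.1. The cost is $e^{n(\Delta^*+b+O(\eta))}$, and $\Delta^*\le2\tau$ by Corollary 4.1(b). ∎

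**Proof of Theorem 3.4.** (a) Use the coupling in the proof of Theorem 3.2. The $J_i$ are still distinct w.h.p. Let the cost be at most $p^K$, and fix an integer $r\ge2$ with $r\epsilon/2>K$. Lemma 5.2 gives (5.1) with $C=\emptyset$, for all set sizes up to $2r$.

For $|S|=t\le2r$, let $L_S=\phi_{v_t}(\mathbf r_S)/\phi_{v_0}(\mathbf y)$. Then $\log L_S-\frac n2\log(v_0/v_t)$ is a sum of $n$ independent copies of $\sqrt{t/v_0}\,\zeta_1\zeta_2$, where $\zeta_1,\zeta_2$ are independent standard normal variables. With $\lambda=\epsilon/2$,
$$\mathbb EL_S^\lambda=(1-t/v_0)^{-n\lambda/2}(1-\lambda^2t/v_0)^{-n/2}\le p^{(1-\epsilon)\lambda(1+\lambda)t+o(1)}.$$
Thus $P(L_S>p^{(1-\epsilon/2)t})\le p^{-\epsilon^3t/4+o(1)}$. There are only $p^{o(1)}$ sets $S$ of size at most $2r$, so w.h.p. all of them satisfy $L_S\le p^{(1-\epsilon/2)|S|}$.

As in (5.2), a given node is sensitive to some such $W_S$ with $|S|=t$ with conditional probability at most $p^{-\epsilon t/2+o(1)}$. The first node sensitive to at least $r$ pairs is sensitive to fewer than $2r$, by the decomposition $S=S_1\cup S_2$ of Step 3. A union bound over $p^K$ nodes excludes such a node. A union bound over $p^{\epsilon/3}$ output nodes excludes sensitivity to smaller nonempty sets. Hence the two runs agree w.h.p.

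(b) Given $\mathbf y$, the statistic $\mathbf x_j'\mathbf y/\|\mathbf y\|$ is standard normal for inactive $j$. W.h.p. all of these are at most $\sqrt{2\log p}$ in absolute value. For active $j$ it is normal, with variance below one and mean of magnitude $\|\mathbf y\|/v_0=(1+o_p(1))\sqrt{n/v_0}$. The largest of the $k$ deviations from these means is $O_p(\sqrt{\log k})=o_p(\sqrt{\log p})$. The claim follows. ∎

**Proof of Corollary 4.1.** Consider a merge with $a_1=a_2=a>0$, and write $h=h_1$. If $h^2\ge\rho$, then $R\le2a$ by case (ii). If $h^2<\rho$, case (iii) gives
$$e^{-2R}=1-\frac{2h^2}{1+\rho}\ge\max\Big\{(1-h^2)^2,\ \frac{1-h^2}{1+\rho}\Big\}.$$
So $R\le2a$ always, and $R\le a+\frac12\log(1+\rho)$ when $h^2<\rho$. In particular,
$$\omega(t,t,t-1)\le\Delta_t+(\Delta_t-\Delta_{t-1})^+\le\Delta_t+\Delta_1^+.\tag{5.4}$$
It follows that $\tau\le\max(b,\Delta^*+\Delta_1^+)$.

If $\gamma\le1$, then $\Delta^*=0$. If $\gamma>1$, the maximum of $\Delta_t$ over real $t$ is $b\Lambda=\frac12(\gamma-1-\log\gamma)$. It is attained at $v_0(1-1/\gamma)$, which lies in $(0,k)$ because $\Delta_k<0$. The derivative of $\Delta_t$ is at most $b$, so $b\Lambda-b\le\Delta^*\le b\Lambda$.

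(a) Here $\Delta^*\le\{(\gamma-1)^+\}^2/4\le1/(2v_0)\le b_{\rm scr}$. If $\Delta_1>0$, this gives $\Delta^*+\Delta_1\le b$. If $\Delta_1\le0$, then $\Delta^*=0$. In both cases $\tau=b$. Finally, at $b=b_{\rm scr}$ we have $\gamma\le1+1/(v_0-1)<1+\sqrt{2/v_0}$, since $v_0>2$.

(b) Let $t^*$ be an integer maximizer of $\Delta_t$. If $t^*\le1$, then $\Delta^*\le b\le\tau$. Otherwise unfold (2.3) from $k$, always following the larger part. This reaches a merge whose larger part has a size $t_i\in[t^*/2,t^*)$. By (2.1), $\tau\ge\omega\ge\Delta_{t_i}\ge\Delta^*/2$. The bounds in terms of $\Lambda$ follow.

(c) The last merge has a part with $\lceil k/2\rceil\le t_i<k$, and $v_0/v_{t_i}\le k$. This gives the lower bound.

For the upper bound, put $t=\lceil k/2\rceil$ and $c=2t-k$. By (5.4), $\tau_t\le tb$. Consider the merge $(t,t,c)$, for which $1+\rho=v_c/v_t$ and $1-\rho=v_k/v_t$. If $a=0$, its price is $\Delta_t\le tb$. Otherwise $a=(k-t)b-\frac12\log(1+\rho)$, and
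$$2a+\tfrac12\log(1-\rho^2)=\Delta_k-\Delta_c<0.$$
Hence $e^{-2a}>1-\rho$, that is, $h^2<\rho$. So $\omega\le\Delta_c+(k-t)b\le tb$. ∎

## Supplementary Material

We use two published results.

*Gaussian hypercontractivity* (Nelson (1973); O'Donnell (2014), Chapter 11). Let $(\boldsymbol\xi_1,\boldsymbol\xi_2)$ have i.i.d. bivariate normal rows with correlation $r$. If $\lambda_1,\lambda_2\in(0,1]$ and $(1-\lambda_1)(1-\lambda_2)\ge r^2\lambda_1\lambda_2$, then for $f_i\ge0$,
$$\mathbb Ef_1(\boldsymbol\xi_1)f_2(\boldsymbol\xi_2)\le\prod_i\{\mathbb Ef_i(\boldsymbol\xi_i)^{1/\lambda_i}\}^{\lambda_i}.$$

*The switching lemma* (Håstad (1986); O'Donnell (2014), Chapter 4). A $q$-restriction independently leaves each Boolean variable free with probability $q$, and otherwise fixes it to a uniform bit. After a $q$-restriction, a CNF or DNF of width at most $w$ has decision tree depth at least $s$ with probability at most $(5qw)^s$.

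**Proof of Lemma 5.1.** In case (i), take $\Gamma=\Sigma-h_1^2(1,\rho)'(1,\rho)$. Then $|\Gamma|=|\Sigma|(1-h_1^2)$, and (a) holds. Part (b) follows from $f_2\le1$.

In case (ii), take $\Gamma=\mathrm{diag}(e^{-2a_1},e^{-2a_2})$. Part (a) holds because $h_1h_2\ge\rho$. Put $\lambda_1=\lambda_2=1$ and $r=0$.

In case (iii), take $\Gamma=\Sigma-\mathbf h\mathbf h'$ with $\mathbf h=(h_1,h_2)'$. Put
$$r=\frac{\rho-h_1h_2}{\sqrt{\Gamma_{11}\Gamma_{22}}}>0,\qquad \kappa_i=\frac{h_i}{\sqrt{\Gamma_{ii}}}.$$
The inequalities $\rho h_2<h_1$ and $\rho h_1<h_2$ are equivalent to $r\kappa_2<\kappa_1$ and $r\kappa_1<\kappa_2$. So $r<1$ and $\Gamma$ is positive definite. Part (a) follows from $|\Gamma|=|\Sigma|(1-\mathbf h'\Sigma^{-1}\mathbf h)$. Define the positive numbers
$$\lambda_1=\frac{1-r\kappa_2/\kappa_1}{1-r^2},\qquad\lambda_2=\frac{1-r\kappa_1/\kappa_2}{1-r^2}.$$
They satisfy $1-\lambda_1=r\lambda_2\kappa_2/\kappa_1$ and $1-\lambda_2=r\lambda_1\kappa_1/\kappa_2$. Also $\mathbf h'\Gamma^{-1}\mathbf h=\lambda_1\kappa_1^2+\lambda_2\kappa_2^2$.

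In cases (ii) and (iii) we therefore have $\lambda_i\in(0,1]$, $\Gamma_{ii}=e^{-2a_i}$, and
$$(1-\lambda_1)(1-\lambda_2)=r^2\lambda_1\lambda_2,\qquad \mathrm{tr}(\Gamma^{-1}\Sigma)-2=\sum_i\lambda_i(\Gamma_{ii}^{-1}-1).$$
The first identity implies $1\le\lambda_1+\lambda_2\le2$.

We may set $f_i=0$ wherever $|n^{-1}\|\boldsymbol\xi_i\|^2-1|>n^{-1/3}$. Let $\mathbb E_\Gamma$ denote expectation when the rows are $N(\mathbf 0,\Gamma)$. Comparing densities on $G$ and on the support of $f_i$,
$$\mathbb E(f_1f_21_G)\le e^{n[\{\mathrm{tr}(\Gamma^{-1}\Sigma)-2\}/2-R]+o(n)}\,\mathbb E_\Gamma(f_1f_2),$$
$$\mathbb E_\Gamma f_i\le e^{-n[(\Gamma_{ii}^{-1}-1)/2-a_i]+o(n)}\,\mathbb Ef_i.$$
Hypercontractivity and $f_i\le1$ give $\mathbb E_\Gamma(f_1f_2)\le\prod_i(\mathbb E_\Gamma f_i)^{\lambda_i}$. The trace terms cancel, leaving the bound $\theta^{\lambda_1+\lambda_2}e^{-nR+o(n)}$. ∎

**Proof of Lemma 5.2.** Draw two independent null matrices. Each $z\in\{0,1\}^p$ picks its $j$th column from one of them according to $z_j$. Given the two matrices, every node is a function of $z$, and each source has a decision tree of depth at most one.

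We process the nodes in order of depth, applying three independent $s^{-3}$-restrictions for each level. Suppose all earlier nodes have trees of depth at most $s$. An evaluation node then has a tree of depth at most $2s$.

For a selection node, the event that a given parent wins is a conjunction of comparisons, and hence a CNF of width $2s$. After the first restriction, each such event has a tree of depth at most $s$. Each binary digit of the winner's index is then a DNF of width $s$, and after the second restriction it has a tree of depth at most $s$. Each use of the switching lemma fails with probability at most $2^{-s}$. Reading the $O(\log p)$ digits and then the winning parent gives a tree of depth at most $s^2$ for the node.

The third restriction reduces any tree of depth at most $s^2$ to depth at most $s$, except with probability $2^{-s}$. Indeed, if some surviving path has $s$ free queries, a uniform completion follows it through those queries with probability $2^{-s}$. On the other hand, the completed input is independent of the set of free variables. Its path therefore has at least $s$ free queries with probability at most $(s^2\cdot s^{-3})^s$. So the failure probability is at most $(2/s)^s\le2^{-s}$.

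Together the restrictions amount to a uniform $z$ and an independent free set $F$, which contains each index with probability $q=s^{-9D}$. Outside an event $\mathcal B$ of probability $p^{O(1)}2^{-s}$, the restricted $\psi$ has a tree of depth at most $s$.

Let $X$ and $X'$ be the matrices picked by $z$ and by its complement. They are independent null matrices, independent of $F$. Call $T\subset[p]$ sensitive if $\psi$ is sensitive at $X$ to the columns of $X'$ indexed by $T$. Let $\mathcal N$ be the number of sensitive sets of size $r$.

Suppose $\mathcal B$ does not occur, $T\subset F$ is sensitive, and $A\subsetneq T$. Some element of $T\setminus A$ is queried on one of the $2^{|A|}$ inputs obtained from $z$ by flipping a subset of $A$. Otherwise those elements could not affect the value. So $T$ can be built in $r$ steps with at most $2^rs$ choices at each, and $F$ contains at most $(2^rs)^r$ sensitive sets of size $r$. Averaging,
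$$q^r\,\mathbb E(\mathcal N\mid X)\le(2^rs)^r+p^rP(\mathcal B\mid X).$$
By Markov's inequality, the last term is at most one except with probability $p^{O(1)}2^{-s}$. Finally, $\mu_r(\psi,X)=r!\,p^{-r}\,\mathbb E(\mathcal N\mid X)$. ∎

**Proof of Lemma 5.3.** In one block, the log likelihood ratio of the joint law to the product law is $m$ times an affine function of the empirical second moments. On a typical block it equals $m\iota+O(n^{2/3})$. So, given $\mathbf v$, the probability that the block is typical is $e^{-m\iota+o(n)}$ times the corresponding conditional probability under the joint law. The latter is at most one, which gives (a). Its expectation tends to one by Chebyshev's inequality, which gives (b). ∎

**Proof of Lemma 5.4.** Use levels $0,\dots,H$, each with nodes indexed by $[Q]^H$. Wire every input to an independent uniform node of level $0$. A record passes from level $l-1$ to level $l$ by replacing the $l$th digit of its position with that of $\pi(\mathrm{key})$. Each node selects one of the records that arrive, if there is any. Above level $0$ this takes $Q$ evaluation nodes and one selection node.

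Fix a record and its intended path. The intended path of a record with a different key meets it at any given level with probability $1/M$. If no such meeting occurs, then by induction every node on the path holds a record with the given key. ∎

**Proof of Lemma 5.5.** (a) Let $\alpha$ have $l\ge1$ inactive covariates. The ratio of the two sums of squares has the $\mathrm{Beta}(a,l/2)$ law, with $a=(n-|\alpha|)/2$. Its moment of order $-(a-1)$ is $O(n^{l/2})$. Markov's inequality gives the claim.

(b) The following hold w.h.p. for all $|\alpha|\le k$. First, by (a) and a union bound,
$$(\mathrm{RSS}_{\alpha\cap\alpha_c}/\mathrm{RSS}_\alpha)^{n/2}\le n^kp^l.$$
Second, $|X_\alpha'X_\alpha|\ge(c_0n)^{|\alpha|}$ for a small constant $c_0>0$. This is because the determinant is a product of chi-square variables with at least $n-k$ degrees of freedom, each below $c_0n$ with probability $o(p^{-k})$.

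The minimum in (3.1) is always at least $\mathrm{RSS}_\alpha$. For the true model it equals $\mathrm{RSS}_{\alpha_c}+O_p(1/g_n)$, and the determinant is $O_p((ng_n)^{|\alpha_c|})$. So if $\alpha$ omits $j$ active covariates, the ratio of its posterior probability to that of $\alpha_c$ is at most
$$n^{O(1)}\,p^j\,g_n^{(j-l)/2}\,(\mathrm{RSS}_{\alpha_c}/\mathrm{RSS}_{\alpha\cap\alpha_c})^{n/2}.$$
For $j=0$ and $l\ge1$, this tends to zero. For $j\ge1$, it is at most $\exp[n\{jb-\frac12\log(1+j/\nu)+o_p(1)\}]$. This also tends to zero, since $\frac1{2j}\log(1+j/\nu)\ge b_{\rm stat}>b$. ∎
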